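# A short proof of the existence of the limiting measures of Viterbi training

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adjusted Viterbi training rests on a theorem of Lember and Koloydenko: under mild conditions on a hidden Markov model, the empirical measures obtained by sorting the observations according to the Viterbi alignment converge almost surely. The original proof combines a long construction of *barriers* with the theory of regenerative processes. We give a short, self-contained proof. After a normalization of the likelihood, comparison with a single path produces the barriers, and the ergodic theorem does the rest. We also show that the printed theorem needs a proviso, implicit in its original proof, for states that the alignment visits with frequency zero.

## 1. Introduction

A hidden Markov model (HMM) consists of an unobserved Markov chain $Y$ on $S=\{1,\dots,K\}$ and observations $X_t$ whose law is $P_l$ when $Y_t=l$. A state sequence of maximal likelihood given $X_{1:n}=(X_1,\dots,X_n)$ is called a *Viterbi alignment*. *Viterbi training* (VT) estimates the parameters of the model by treating this alignment as if it were the hidden sequence.

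### 1.1. VT estimation and the limiting measures

Let $\hat P_l^n$ be the empirical measure of the observations that the alignment assigns to state $l$. In general, $\hat P_l^n$ does not approach $P_l$, even when the alignment is computed from the true parameters. Adjusted Viterbi training [6] subtracts the resulting asymptotic bias, and so requires that $\hat P_l^n$ have a limit $Q_l$. This is Theorem 4.1 of [6]. Corollary 4.1 there is the analogue for transition frequencies.

The difficulty is that one new observation may alter the whole alignment. It is overcome by finding a *barrier*, a block of observations that pins the alignment to a given state whatever precedes or follows the block.

### 1.2. The method and contribution of this work

We prove the theorem and its corollary, including the existence of barriers, with no additional hypothesis on the model. The proof covers all the proper alignments of [6], as well as the output of the ordinary Viterbi algorithm.

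The main simplification is in the construction of barriers. We divide each factor of the likelihood by its largest possible value given the observation, and take negative logarithms. Alignments become shortest paths for *nonnegative* costs. On a suitable block of observations, one path has a long stretch of cost zero, which can be reached and left at a cost independent of its length. Each step off the stretch costs at least $\varepsilon$. A shortest path must therefore touch both halves of the stretch, and by nonnegativity it follows the stretch in between. This is the whole proof of Lemma 3.1. It needs no cycles of states and no estimates of Viterbi scores or constrained maximal likelihoods. The convergence then follows without stopping times, separation of barriers or renewal theory.

One point in the printed theorem needs correction. It is stated for every $l\in S$, but its proof defines $Q_l$ by dividing by a constant $w_l$, proportional to the limiting frequency of $l$ in the alignment. This constant can vanish under the stated hypotheses, and $\hat P_l^n$ can then diverge however ties are broken (Example 1). We prove the printed conclusion for every state with $w_l>0$. We also show that it holds for all states once the two end pieces of the alignment are discarded.

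### 1.3. Previous related work

Infinite Viterbi alignments were obtained under restrictive assumptions by Caliebe and Rösler [2] and Caliebe [1]. Two-state models are treated in [3]. The general barrier lemma is stated in [6], with a proof of some fourteen pages deferred to the preprint [5]. The published proof [7] has seventeen parts.

The closest later work is that of Lember and Sova. In [8], Corollary 4.1, they obtain strong barriers under the assumptions used below, which are slightly weaker than those of [6]. They first construct barriers for pairwise Markov models, from inequalities between constrained maximal likelihoods over a chain of blocks, and then specialize to HMMs. They also observe that strong barriers permit lexicographic tie-breaking, which is our Proposition 3.1. Their limit theory [9] is based on regeneration.

Thus the statement of Lemma 3.1 is known. The layout of the barrier, a core of most probable transitions between two blocks of cluster observations, comes from [5, 7], and the idea of trapping the alignment in a long core is common to [5, 7, 8]. Our contribution is the direct argument by nonnegative costs, a device familiar from shortest path problems.

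That the two-sided alignment is a stationary coding of the observations was noted by Kuljus and Lember ([4], Theorem 2.4). They derive it from separated barriers, and their general limit theorem for finite alignments (Theorem 2.3 there) uses regeneration. Here the coding replaces regeneration altogether. No result of these papers is used in our proofs.

### 1.4. Organization of the rest of the paper

Section 2 fixes the notation. Section 3 defines nodes and piecewise alignments and constructs the barriers. Section 4 proves the theorem and its corollary, and then discusses states of frequency zero.

## 2. Viterbi training

### 2.1. The model

Let $Y=(Y_t)_{t\in\mathbb Z}$ be a stationary, irreducible and aperiodic Markov chain on $S$, with transition matrix $\mathbb P=(p_{ij})$ and marginal law $\pi$. We take $K\ge2$, since for $K=1$ the alignment is constant and the observations are i.i.d. A path in $S$ is *admissible* if each of its transitions has positive probability.

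Let $X_t=h(Y_t,e_t)$, where $h$ is measurable and the $e_t$ are i.i.d. and independent of $Y$. The $X_t$ take values in a separable metric space $\mathcal X$ with Borel $\sigma$-algebra $\mathcal B$. The law $P_l$ of $h(l,e_t)$ has a density $f_l:\mathcal X\to[0,\infty)$ with respect to a measure $\lambda$.

The pair $(Y,e)$ is mixing, as a product of mixing processes, so $X$ is stationary and ergodic. Only $X_1,X_2,\dots$ are observed.

### 2.2. Viterbi alignment and empirical measures

Let $\mathcal V(x_{1:n})$ be the set of paths $y_{1:n}$ that maximize

$$\Lambda(y_{1:n};x_{1:n})=\pi_{y_1}f_{y_1}(x_1)\prod_{t=2}^n p_{y_{t-1}y_t}f_{y_t}(x_t).$$

Almost surely $\Lambda(Y_{1:n};X_{1:n})>0$ for all $n$, so we consider only observations for which the maximum is positive.

Given an alignment $V'_{1:n}=v(X_{1:n})\in\mathcal V(X_{1:n})$, put, for $A\in\mathcal B$ and $l,j\in S$,

$$\hat P_l^n(A)=\frac{\sum_{t=1}^n I\{X_t\in A,\ V'_t=l\}}{\sum_{t=1}^n I\{V'_t=l\}},\qquad
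\hat p_{lj}^n=\frac{\sum_{t=1}^{n-1} I\{V'_t=l,\ V'_{t+1}=j\}}{\sum_{t=1}^{n-1} I\{V'_t=l\}}.\tag{2.1}$$

When a denominator vanishes, a fixed default probability measure is used. Note that $V'_t$ depends on $n$.

## 3. Infinite Viterbi alignment

### 3.1. Nodes

**Definition 3.1.** Given $x_{1:u+r}$, consider for each $j\in S$ the paths $y_{1:u+r}$ that maximize

$$\Lambda(y_{1:u+r};x_{1:u+r})\,p_{y_{u+r}j}.\tag{3.1}$$

The time $u$ is an *$l$-node of order $r$* if, for every $j$, some maximizer has $y_u=l$. The node is *strong* if all maximizers have $y_u=l$ whenever the maximum is positive.

These are the nodes of [6]. As in [8], zero maxima are disregarded in the definition of a strong node. If $u$ is a strong $l$-node of order $r$ and $n>u+r$, then every $v\in\mathcal V(x_{1:n})$ has $v_u=l$, because $v_{1:u+r}$ maximizes (3.1) for $j=v_{u+r+1}$.

### 3.2. Piecewise alignment

Let $a,r\ge0$, and let $B\subset\mathcal X^{a+r+1}$ be a measurable set with

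$$\beta=\mathbf P(X_{-a:r}\in B)>0.$$

Call $u\in\mathbb Z$ *marked* if $X_{u-a:u+r}\in B$. By the ergodic theorem, the marked times almost surely have density $\beta$ in both directions.

Let $u_0<u_1<\cdots$ be the marked times greater than $a$. For $n>u_0+r$, let $k(n)=\max\{k:u_k+r<n\}$. Since $u_k/k\to1/\beta$ and $u_{k(n)}<n\le u_{k(n)+1}+r$, we have

$$u_{k(n)}/n\to1\qquad\text{a.s.}\tag{3.2}$$

**Definition 3.2.** A choice of alignments $v(X_{1:n})\in\mathcal V(X_{1:n})$, $n\ge1$, is *piecewise* if there are such a set $B$ and measurable, length-preserving maps $\phi_0,\phi$ from words over $\mathcal X$ to words over $S$ with the following property. Almost surely, for all $n>u_0+r$, the alignment $v(X_{1:n})$ agrees up to time $u_{k(n)}$ with

$$V_{1:\infty}=\big(\phi_0(X_{1:u_0}),\ \phi(X_{u_0+1:u_1}),\ \phi(X_{u_1+1:u_2}),\ \dots\big).\tag{3.3}$$

We call $V$ the *alignment process*.

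The proper alignments of [6], Section 4, have this form by construction. There $B$ is a set of separated $l$-barriers, and $\phi$ is the rule that selects a best path from $l$ to $l$ between consecutive nodes. The substantial question is whether piecewise alignments exist.

**Proposition 3.1.** *Suppose that, for some $B$ and $l$, every $u_k$ is a strong $l$-node of order $r$. Then the reverse lexicographic minimum of $\mathcal V(X_{1:n})$ is a piecewise alignment.*

This minimum is what the Viterbi algorithm returns when it breaks ties in favor of the smallest state.

**Proof.** All elements of $\mathcal V(X_{1:n})$ pass through $l$ at $u_0,\dots,u_{k(n)}$. Cut $\{1,\dots,n\}$ after each of these times. The likelihood of a path through $l$ at these times is a product with one factor per piece, and each factor involves only the states and observations of its piece. As the maximum is positive, $\mathcal V(X_{1:n})$ is the Cartesian product of the sets of maximizers of the factors. Its reverse lexicographic minimum is the concatenation of their minima, and these define $\phi_0$ and $\phi$. $\square$

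### 3.3. Barriers

**Definition 3.3.** A word $b\in\mathcal X^{a+r+1}$ is a *(strong) $l$-barrier of order $r$* if $u$ is a (strong) $l$-node of order $r$ whenever $u>a$ and $x_{u-a:u+r}=b$.

Write $p_j^*=\max_i p_{ij}$, which is positive by irreducibility. We make two assumptions.

**(A1)** For every $j\in S$, the set $\{x: p_j^*f_j(x)>p_i^*f_i(x)\text{ for all }i\ne j\}$ has positive $\lambda$-measure.

**(A2)** There is a nonempty $C\subset S$ such that some power of $\mathbb P_C=(p_{ij})_{i,j\in C}$ is strictly positive, and the set $\{x: f_j(x)>0\text{ for }j\in C,\ f_j(x)=0\text{ for }j\notin C\}$ has positive $\lambda$-measure.

Assumption (A1) is condition (3.11) of [6], and (A2) follows from the cluster condition of [6]. Indeed, a cluster $C$ provides a set of positive $\lambda$-measure on which $f_j>0$ for $j\in C$, and which is $P_j$-null for $j\notin C$. For $j\notin C$, the density $f_j$ then vanishes almost everywhere on that set.

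**Lemma 3.1.** *Assume (A1) and (A2). There exist $r\ge1$, a path $z_{-r:r}$ and a set $B=B_{-r}\times\dots\times B_r$ such that every element of $B$ is a strong $z_0$-barrier of order $r$, and*

$$\mathbf P(X_{-r:r}\in B,\ Y_{-r:r}=z_{-r:r})>0.\tag{3.4}$$

**Proof.** *Costs.* Let $F(x)=\max_j p_j^*f_j(x)$. Where $F(x)>0$, define the cost of a step from $i$ to $j$ by

$$c(i,j;x)=\ln\frac{F(x)}{p_{ij}f_j(x)}\in[0,\infty].$$

The cost of a path $y_{s:t}$ is $\sum_{k=s+1}^t c(y_{k-1},y_k;x_k)$. As $\varepsilon\downarrow0$, the sets

$$\begin{aligned}
A_j&=\{x: p_j^*f_j(x)>e^{\varepsilon}p_i^*f_i(x)\text{ for all }i\neq j\},\qquad j\in S,\\
A_C&=\{x: f_j(x)>\varepsilon F(x)\text{ for }j\in C,\ f_j(x)=0\text{ for }j\notin C\}
\end{aligned}$$

increase to the sets in (A1) and (A2). Fix $\varepsilon\in(0,1)$ so small that they all have positive measure and every nonzero $p_{ij}$ is at least $\varepsilon$. Put $L=2\ln(1/\varepsilon)$. We have $F>0$ on all these sets and $F=p_j^*f_j$ on $A_j$. Hence:

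- (a) if $x\in A_j$ and $p_{ij}=p_j^*$, then $c(i,j;x)=0$;
- (b) if $x\in A_j$ and $j'\ne j$, then $c(i,j';x)>\varepsilon$ for all $i$;
- (c) if $p_{ij}>0$, and either $x\in A_j$ or $(x,j)\in A_C\times C$, then $c(i,j;x)\le L$.

*The block.* Choose $m\ge1$ such that $\mathbb P^m$ and $\mathbb P_C^m$ are both strictly positive. Choose an integer $N>4mL/\varepsilon$, and put $r=N+2m$. Starting from any $z_N$ and working backwards, choose states with

$$p_{z_{t-1}z_t}=p^*_{z_t},\qquad -N<t\le N.\tag{3.5}$$

Extend $z$ at each end by $m$ admissible steps so that $z_{\pm(N+m)}\in C$, and then by $m$ further admissible steps inside $C$. Set

$$B_t=A_{z_t}\quad\text{for }|t|<N+m,\qquad B_t=A_C\quad\text{for }N+m\le|t|\le r.$$

The path $z$ is admissible, $\lambda(B_t)>0$, and $f_{z_t}>0$ on $B_t$. This gives (3.4).

*The comparison.* Suppose that $x_{u-r:u+r}\in B$, and let $y$ maximize (3.1) with a positive value. Shift the time index so that $u=0$. We must show that $y_0=z_0$.

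Positivity forces $y_{\pm r}\in C$. Since $F$ does not depend on the path, each segment of $y_{-r:r}$ has minimal cost among paths with the same endpoints.

Compare $y_{-r:r}$ with a path that equals $z$ for $|t|\le N+m$ and is joined to each of $y_{-r}$ and $y_r$ by $m$ admissible steps inside $C$. By (a), its $2N$ central steps cost nothing. By (c), each of its other $4m$ steps costs at most $L$. So the cost of $y_{-r:r}$ is at most $4mL<N\varepsilon$.

By (b), $y$ cannot differ from $z$ at all $N$ times in $(-N,0]$, nor at all $N$ times in $(0,N]$. Thus $y_s=z_s$ and $y_t=z_t$ for some $-N<s\le0<t\le N$. Since $z_{s:t}$ has cost zero, so does $y_{s:t}$. By (b) again, $y_{s:t}=z_{s:t}$, and in particular $y_0=z_0$. $\square$

**Remark 3.1.** The construction in [6] uses *separated* barriers, whose occurrences are more than $r$ apart (Lemma 3.2 there). We do not need them, but they are easily supplied. Let $D=m\cdot r!$, and choose an admissible path $s_{0:D}$ with $p_{s_Dz_{-r}}>0$ and $s_0\ne s_D$. Then $A_{s_0}\times\dots\times A_{s_D}\times B$ consists of strong $z_0$-barriers of order $r$ and is emitted with positive probability along $(s,z)$. The sets $A_j$ are disjoint, so two occurrences at distance $1\le d\le r$ would make $s$ periodic with period $d$. As $d$ divides $D$, this contradicts $s_0\ne s_D$.

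## 4. The alignment process

Given a piecewise alignment, let $\hat Q_l^n$ and $\hat q_{lj}^n$ be defined by (2.1) with the alignment process $V$ in place of $V'$. Define also a two-sided process $\tilde V$ by

$$\tilde V_{u+1:u'}=\phi(X_{u+1:u'})\qquad\text{for all consecutive marked times }u<u'\text{ in }\mathbb Z,$$

and put $\rho_l=\mathbf P(\tilde V_0=l)$.

**Theorem 4.1.** *Assume (A1) and (A2). Then piecewise alignments exist. For each of them and each $l\in S$, the following hold almost surely.*

1. *The frequencies of $l$ in $V_{1:n}$ and in $V'_{1:n}$ tend to $\rho_l$.*
2. *If $\rho_l>0$, then $\hat Q_l^n\Rightarrow Q_l$ and $\hat P_l^n\Rightarrow Q_l$, where $Q_l=\mathbf P(X_0\in\cdot\mid\tilde V_0=l)$.*
3. *If $\rho_l=0$, then $V_t\ne l$ for all $t>u_0$.*

**Proof.** Existence follows from Lemma 3.1 and Proposition 3.1.

The map $X\mapsto\tilde V$ is measurable and commutes with the shift, so $(X,\tilde V)$ is stationary and ergodic. By (3.3), $V_t=\tilde V_t$ for $t>u_0$, and $V'_t=V_t$ for $t\le u_{k(n)}$. By (3.2), the three sequences therefore agree at all but $o(n)$ of the times $1,\dots,n$. For every bounded measurable $g$, Birkhoff's theorem now gives

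$$\frac1n\sum_{t=1}^{n-1}g(X_t,W_t,W_{t+1})\to E\,g(X_0,\tilde V_0,\tilde V_1)\quad\text{a.s., for }W=V\text{ and }W=V'.\tag{4.1}$$

Taking indicators for $g$ proves assertion 1. It also shows that, if $\rho_l>0$, then $\hat Q_l^n(A)$ and $\hat P_l^n(A)$ tend to $Q_l(A)$ almost surely for each $A\in\mathcal B$.

Outside one null set, this convergence holds for all finite unions of members of a countable base of $\mathcal X$. Every open set $G$ is an increasing union of such sets. Hence $\liminf_n\hat P_l^n(G)\ge Q_l(G)$, and likewise for $\hat Q_l^n$. The portmanteau theorem gives assertion 2.

If $\rho_l=0$, then by stationarity $\tilde V$ almost surely never visits $l$, which gives assertion 3. $\square$

**Corollary 4.1.** *In the setting of Theorem 4.1, if $\rho_l>0$, then for every $j\in S$ both $\hat p_{lj}^n$ and $\hat q_{lj}^n$ converge almost surely to $q_{lj}=\mathbf P(\tilde V_1=j\mid\tilde V_0=l)$.*

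**Proof.** Take $g(x,i,i')=I\{i=l,\ i'=j\}$ in (4.1) and use assertion 1. $\square$

By assertion 1, $\rho_l$ is the limiting frequency written $w_l/\mathcal M$ in [6]. So $\rho_l>0$ is exactly the condition under which the formulas $Q_l=m_l/w_l$ and $q_{lj}=w_{lj}/w_l$ of [6] are defined.

To obtain convergence for *every* state, restrict the sums in (2.1) to $u_0<t\le u_{k(n)}$. If $\rho_l>0$, this removes $o(n)$ terms and does not affect the limits. If $\rho_l=0$, the estimates equal their default values by assertion 3.

In many models all the $\rho_l$ are positive. If $p_{ll}=p_l^*$, we may take $z_t=l$ throughout (3.5). Strong $l$-barriers then occur with positive frequency, so $\rho_l>0$. This applies to every state of a mixture model, and of any chain with all $p_{ll}\ge1/2$. In general, however, the proviso in assertion 2 cannot be dropped.

**Example 1 (A state of frequency zero).** Let $\mathcal X=[0,3)$ with Lebesgue measure, and let $f_i$ take the constant value $\varphi_{ij}$ on $J_j=[j-1,j)$, where

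$$\mathbb P=\begin{pmatrix}1/2&1/4&1/4\\ 1&0&0\\ 4/5&1/10&1/10\end{pmatrix},\qquad
(\varphi_{ij})=\frac1{20}\begin{pmatrix}16&2&2\\ 3&9&8\\ 3&8&9\end{pmatrix}.$$

The chain is irreducible and aperiodic and the densities are positive, so the cluster condition of [6] holds with $C=S$. For $i=1,2,3$, the values of $80p_i^*f_i$ on $(J_1,J_2,J_3)$ are $(64,8,8)$, $(3,9,8)$ and $(3,8,9)$. Thus (A1) holds. Note also that

$$p_{i1}\ge2p_{i2}=2p_{i3}\quad\text{for all }i,\qquad\text{and hence}\qquad\pi_1\ge2\pi_2=2\pi_3.$$

Let $v$ be any element of $\mathcal V(x_{1:n})$, and suppose that $v_t=3$ for some $t<n$. If $v_{t+1}=1$, changing $v_t$ to $2$ multiplies the likelihood by at least $1\cdot\frac89\cdot\frac54=\frac{10}9$. Otherwise, changing $v_t$ to $1$ multiplies it by at least $2\cdot\frac29\cdot\frac52=\frac{10}9$. Both are impossible, so state $3$ can occur only at time $n$.

Now suppose that $x_{n-1}\in J_1$ and $x_n\in J_3$, and replace $(v_{n-1},v_n)$ by $(1,3)$. The factor of the likelihood at time $n-1$ does not decrease. The factor at time $n$ becomes $9/80$, whereas it is at most $8/80$ if $v_n\ne3$. Hence $v_n=3$.

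Therefore $\hat P_3^n$ is the point mass at $X_n$ whenever $(X_{n-1},X_n)\in J_1\times J_3$. By ergodicity, this happens infinitely often with $X_n<9/4$ and infinitely often with $X_n>11/4$. Almost surely, then, $\hat P_3^n$ has no weak limit, whatever the tie-breaking rule and the default measure.

## 5. Conclusion

The limiting measures of Viterbi training come from two facts. For normalized costs, an optimal path must join a sufficiently long stretch of cost zero, and this produces barriers. Between barriers, the alignment is a stationary function of the observations, and this produces the limits. For every state of positive frequency, $Q_l$ and $q_{lj}$ are conditional laws of the stationary process $(X,\tilde V)$. A state of frequency zero appears only in the end pieces of the alignment, and its empirical measure need not converge.

## References

[1] Caliebe, A. (2006). Properties of the maximum a posteriori path estimator in hidden Markov models. *IEEE Trans. Inform. Theory* **52** 41–51.

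[2] Caliebe, A. and Rösler, U. (2002). Convergence of the maximum a posteriori path estimator in hidden Markov models. *IEEE Trans. Inform. Theory* **48** 1750–1758.

[3] Koloydenko, A. and Lember, J. (2007). Infinite Viterbi alignments in the two state hidden Markov models. arXiv:0711.0928.

[4] Kuljus, K. and Lember, J. (2012). Asymptotic risks of Viterbi segmentation. *Stochastic Process. Appl.* **122**. Cited with the numbering of arXiv:1002.3509.

[5] Lember, J. and Koloydenko, A. (2007). Adjusted Viterbi training for hidden Markov models. arXiv:0709.2317.

[6] Lember, J. and Koloydenko, A. (2008). The adjusted Viterbi training for hidden Markov models. *Bernoulli* **14** 180–206. arXiv:0803.2394.

[7] Lember, J. and Koloydenko, A. (2010). A constructive proof of the existence of Viterbi processes. *IEEE Trans. Inform. Theory* **56**. arXiv:0804.2138.

[8] Lember, J. and Sova, J. (2020). Existence of infinite Viterbi path for pairwise Markov models. *Stochastic Process. Appl.* **130**. arXiv:1708.03799.

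[9] Lember, J. and Sova, J. (2021). Regenerativity of Viterbi process for pairwise Markov models. *J. Theoret. Probab.* **34**. arXiv:2103.11821.
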